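# The time–approximation trade-off for influence maximization with κ-grouping constraint under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Group buying; Hardness of approximation; Constraint satisfaction; Directed Steiner network

## Abstract

In online group buying, an influenced customer counts only if he or she joins a group of at least κ like-minded people. Rao et al. formulated the choice of $k$ seeds under this constraint as the κ-grouping joining influence maximization problem (κ-GJIM), and gave algorithms without a worst-case ratio. We determine how the achievable ratio depends on the running time. Our assumption is the randomized Satisfiability Hypothesis, which says that 3-SAT with $m$ clauses has no randomized $2^{O(m^{1-\delta})}$-time algorithm for any $\delta>0$.

Fix $\kappa\ge2$ and $\epsilon>0$, and let $b=b(k)$ be a regularly growing function between $(\log k)^\epsilon$ and $k$. On networks with $n$ nodes, adding $b$ seeds at a time greedily gives ratio $\Omega((b/k)^{\kappa-1})$ in time $n^{b+O(1)}$. We prove that no algorithm reaches this ratio in time $n^{O(b^{1-\epsilon})}$. In particular, the best polynomial-time ratio is $k^{-(\kappa-1)}$ up to a factor $(\log k)^\epsilon$. The lower bound holds for one item, two-hop group faith and the weighted cascade on an acyclic network.

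Under the same hypothesis, the proof gives the same trade-off for constraint satisfaction with $k$ variables and fixed arity. It also shows that $1/2$ is the optimal polynomial-time approximation exponent for Directed Steiner Network in the number of demand pairs.

## 1. Introduction

A group coupon becomes valid only when enough buyers use it together. A seller who spreads such coupons over a social network therefore has to reach people who can form groups with each other. Rao, Li, Wang, Chen, Zhou and Zhu [15] modeled this by placing a second graph, the labeled-faith graph, beside the influence graph. Their κ-GJIM problem asks for $k$ seeds that maximize the expected number of influenced people lying in connected like-minded groups of size at least κ. They showed that the problem is NP-hard and not submodular, and they designed a local search and a greedy heuristic. This leaves open what can be guaranteed. Without the grouping constraint, the answer is the ratio $1-1/e$ of Kempe et al. [11].

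A small example shows what is at stake. Let $\kappa=2$, and suppose that the buyers come in couples whose two members follow different influencers. A well-chosen set of $k$ influencers may complete one couple for each of its $\binom k2$ pairs. A seller who can only recognize good pairs of influencers completes about $k/2$ couples. A seller who can recognize good sets of $b$ influencers, by examining $n^b$ candidates, completes about $kb/2$. For general κ, the second seller obtains about a $(b/k)^{\kappa-1}$ fraction of the optimum.

We show that no method makes essentially better use of its running time. All our lower bounds assume the randomized Satisfiability Hypothesis (rSH, Section 3.2), and κ is always fixed. Our contributions are as follows.

1. We give a randomized reduction from gap 3-SAT to a structure that we call a key system (Theorem 1). In the satisfiable case, some $k$ keys realize $\binom k\kappa$ groups. In the other case, every set of $k$ keys realizes $O(kd^{\kappa-1})$ groups. For a formula with $N$ variables the system has size $2^{O(N/d+d\log k)}$, where $d$ is a free parameter. This step is unconditional.

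2. We prove that, under rSH, ratio $\Omega((b/k)^{\kappa-1})$ for κ-GJIM cannot be reached in time $n^{O(b^{1-\epsilon})}$, for any regularly growing $b$ with $(\log k)^\epsilon\le b\le k$ (Theorem 2). At one end, polynomial time cannot give ratio $(\log k)^\epsilon/k^{\kappa-1}$. At the other end, time $n^{O(k^{1-\epsilon})}$ cannot give any constant ratio. The hard instances use the influence probabilities and the faith rule of the experiments in [15], with labels chosen by the reduction.

3. We check that the known method of adding tuples greedily matches this bound (Theorem 3). The two bounds continue to match when the algorithm may use more than $k$ seeds.

4. Under rSH, we obtain the same trade-off for constraint satisfaction problems of fixed arity (Theorem 4). We also rule out polynomial-time $O(\sqrt q/(\log q)^\epsilon)$-approximation for Directed Steiner Network with $q$ demand pairs (Theorem 5).

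Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 constructs key systems, and Section 6 turns them into social networks. Section 7 gives the matching algorithm, Section 8 gives the two other applications, and Section 9 concludes.

## 2. Related work

We review two lines of work: influence maximization with group requirements, and hardness of approximation in terms of the solution size.

Besides κ-GJIM [15], non-submodular objectives arise in group influence maximization [18], matching influence maximization [16] and the balancing of campaigns [2]. Becker et al. [2] reduce densest subhypergraph to their balancing problem. Following D'Angelo et al. [7], they also analyze a greedy algorithm that adds a tuple of seeds in each step. Our Theorem 3 is that argument with larger tuples. We include it to show that the lower bound is tight, and claim no new idea for it.

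For Densest $k$-Subgraph, Manurangsi [12] proved hardness within $n^{1/(\log\log n)^{O(1)}}$ under the Exponential Time Hypothesis (ETH). Chalermsook et al. [5] proved parameterized hardness within $k^{o(1)}$ under Gap-ETH. These factors do not determine the exponent of $k$.

The closest worst-case result is due to Dinur and Manurangsi [9]. Under ETH, they showed that polynomial time cannot distinguish satisfiable binary constraint systems on $k$ variables from those of value $2^{(\log k)^{1/2+\rho}}/k$, for any $\rho>0$. They deduced hardness $q^{1/4-o(1)}$ for Directed Steiner Network, against the $O(q^{1/2+\epsilon})$-approximation of Chekuri et al. [6]. Their soundness concerns one label for each variable. A seed set, like a Steiner network, may spend its budget on many labels of the same variable, so we need a bound that covers this case without loss.

Manurangsi, Rubinstein and Schramm [13] obtained tight results from an average-case assumption, the Strongish Planted Clique Hypothesis. They rule out factor $o(k)$ for Densest $k$-Subgraph and factor $o(\sqrt q)$ for Directed Steiner Network. They also show that a constant factor for Densest $k$-Subgraph needs time $n^{\Omega(k)}$. Their soundness lemma bounds the density of all small subgraphs, and under their hypothesis it yields trade-offs of the kind studied here. We take this form of soundness from them. Our contribution is to obtain it, for key systems, from a worst-case assumption and with an almost optimal exponent in the running time.

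Following the subexponential algorithms for 3-SAT announced in 2026, ETH and Gap-ETH are no longer available as assumptions. The weaker Satisfiability Hypothesis of Stearns and Hunt [17] is unaffected. Its consequences are discussed in [14], including Manurangsi's hardness factor $2^{(\log n)^{1-\epsilon}}$ for Densest $k$-Subgraph.

Two parts of our construction have clear precedents. Random sparse families of local assignments go back to Berman and Schnitger [4] and Zuckerman [19]. Consistency checks on large random sets of variables are used in birthday repetition [1] and in [9]. The new step is to give every local assignment its own random set of variables, longer than the assignment itself, and to count each local assignment only once. This replaces the agreement theorem of [9] by two union bounds and a sampling argument.

## 3. Model

### 3.1. Grouping over social influence

We use the model of [15]. The social network is a directed graph $G(V,E)$ with $n$ nodes and a probability $p_e$ on each arc. In the Independent Cascade model, each arc is *live* independently with probability $p_e$. A node is *active* if it can be reached from the seed set along live arcs. In the **weighted cascade**, every arc entering $v$ has probability $1/\deg_{in}(v)$.

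The labeled-faith graph $G^f$ is an undirected graph on a set $V^f\subseteq V$. Each node of $V^f$ is labeled by the item that it wants. Nodes outside $V^f$ pass on information but do not buy. Under the faith rule $\gamma^t$, two nodes of $V^f$ are adjacent when they are at most $t$ hops apart in $G$, with directions ignored.

A **potential group** is a set of nodes with a common label that induces a connected subgraph of $G^f$. A node is a **joiner** if it lies in a potential group of at least κ active nodes.

### 3.2. The complexity assumption

Algorithms for influence maximization estimate their objective by sampling. We therefore use the randomized form of the hypothesis in [17,14].

**Hypothesis (rSH).** For every $\delta>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^{1-\delta})}$.

The only deep result that we use is the quasi-linear PCP theorem [3,8], in the form stated in [9, Theorem 6].

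**Fact 1.** *There are constants $\epsilon_0\in(0,1)$, $D\ge1$ and $c_0$, and a polynomial-time algorithm with the following properties. It maps a 3-CNF formula with $m$ clauses to a 3-CNF formula $\varphi$ with $M=O(m\log^{c_0}m)$ clauses, in which each variable occurs in at most $D$ clauses. If the input is satisfiable, then so is $\varphi$. Otherwise every assignment satisfies at most $(1-\epsilon_0)M$ clauses of $\varphi$.*

In the second case we call $\varphi$ **far from satisfiable**. We may assume that each clause contains three distinct variables. To ensure this, replace each shorter clause by all its extensions with fresh variables, which changes only the constants. We write $N$ for the number of variables that occur in $\varphi$, so $N\le3M$.

## 4. Problem formulation

**Definition 1 (κ-GJIM [15]).** Let $\sigma_\kappa(S)$ be the expected number of joiners for the seed set $S\subseteq V$. Given a budget $k$, the problem is to find $k$ seeds that maximize $\sigma_\kappa$. We write $\mathrm{OPT}_k$ for the maximum.

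We assume $k\ge\kappa$. Constants hidden in asymptotic notation may depend on κ, $t$ and $\epsilon$. The next definition makes "regularly growing" precise.

**Definition 2.** Let $0<\epsilon<1$. A positive integer function $b=b(k)$ is **ε-admissible** if it is nondecreasing, is computable in time polynomial in $k$, and satisfies
$$(\log k)^\epsilon\le b(k)\le k,\qquad b(k+1)\le2b(k)$$
for all large $k$.

Examples are $\lceil(\log k)^\epsilon\rceil$ and $\lceil k^a\rceil$ for $0<a\le1$. We also want to cover algorithms that exceed the budget, so we measure the value obtained per seed.

**Definition 3.** An algorithm **attains level $b$** if there is a constant $c>0$ with the following property. On every instance, with probability at least $2/3$, it returns a set $S$ with $1\le|S|\le k^\kappa$ and
$$\sigma_\kappa(S)\ \ge\ c\cdot\frac{|S|}{k}\Big(\frac bk\Big)^{\kappa-1}\mathrm{OPT}_k. \tag{1}$$

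An algorithm that uses $k$ seeds and has ratio $\Omega((b/k)^{\kappa-1})$ attains level $b$.

## 5. Key systems

This section contains the combinatorial part of the lower bound. Keys will become the candidate seeds, and realized sets will become groups of buyers.

**Definition 4.** A **key system** consists of a set $U$ of *claims*, partitioned into classes $U_1,\dots,U_k$, and a set of *keys*. Each key has an *owner* in $U$ and *accepts* some subset of $U$. A set $S$ of keys **realizes** a set $F\subseteq U$ if, for every $w\in F$, some key of $S$ owned by $w$ accepts all claims in $F$. We write $R_r(S)$ for the number of $r$-element sets realized by $S$.

A realized set is counted once, however many choices of keys realize it. This matters because one claim will own very many keys.

### 5.1. Sampling a key system

Let $\varphi$ be a formula from Fact 1 with $N\ge4$ variables. Let $d\ge1$ and $2\le k\le K$ be integers, where $K$ will bound the size of the sets of keys that we control. Put
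$$\beta=\frac{\epsilon_0}{42D},\qquad \ell=\Big\lceil\frac{8N}{\epsilon_0d}+\frac4{\epsilon_0}\ln(20k^2)\Big\rceil,\qquad Q=20k^2\,7^\ell,\qquad h=\Big\lceil\frac1\beta\ln(20Q^2K^d)\Big\rceil. \tag{2}$$
Each of $\ell$, $\log Q$ and $h$ is $O(N/d+d\log K)$.

> **Algorithm 1: Sample a key system.**
>
> 1. Create $Q$ claims and divide them equally into $k$ classes.
> 2. For each claim, make $\ell$ independent draws. A draw chooses a uniform clause of $\varphi$, and then a uniform one of the seven assignments to its variables that satisfy it. The claim *asserts* all the values drawn.
> 3. For each claim $w$, independently draw $h$ uniform variables with replacement. The set $P_w$ of these variables is the *window* of $w$.
> 4. For each claim $w$ and each assignment $a:P_w\to\{0,1\}$, create a key $(w,a)$ owned by $w$. It accepts a claim $u$ if every value that $u$ asserts for a variable in $P_w$ agrees with $a$.

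A claim may assert both values of a variable. Claims remain distinct objects even if their draws coincide. The **conflict set** of a family of claims is the set of variables for which both values are asserted within the family. We will use the following observation.

> (∗) If a key owned by $w$ accepts every claim of a family, then $P_w$ is disjoint from the conflict set of that family.

This holds because the key gives only one value to each variable of its window.

### 5.2. Sparsity of the realized sets

We need three lemmas. The first says that any $d$ claims contradict each other on a constant fraction of the variables.

**Lemma 1.** *Suppose that $\varphi$ is far from satisfiable. With probability at least $1-1/25$, every family of $d$ claims has a conflict set of size at least $\beta N$.*

**Proof.** Call $z\in\{0,1,*\}^N$ a *template* if it has fewer than $\beta N$ stars. A draw or a claim *fits* $z$ if all its assertions on unstarred variables agree with $z$.

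If $d$ claims have a conflict set smaller than $\beta N$, then they fit a common template. To build it, put stars on the conflict set. Give every other variable its asserted value, or 0 if it has none.

Now fix a template $z$. At most $D\beta N\le3D\beta M$ clauses contain a starred variable. At most $(1-\epsilon_0)M$ of the other clauses are satisfied by $z$, since $z$ extends to a full assignment. A draw on an unstarred clause fits $z$ with probability $1/7$ if $z$ satisfies the clause, and with probability 0 otherwise. So one draw fits $z$ with probability at most
$$3D\beta+\frac{1-\epsilon_0}{7}=\frac{1-\epsilon_0/2}{7}.$$
A claim therefore fits $z$ with probability at most $7^{-\ell}e^{-\epsilon_0\ell/2}$. The claims are independent, so the probability that some $d$ of them fit $z$ is at most
$$\big(Q\,7^{-\ell}e^{-\epsilon_0\ell/2}\big)^d=\big(20k^2e^{-\epsilon_0\ell/2}\big)^d\le e^{-\epsilon_0\ell d/4}\le e^{-2N}.$$
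The two inequalities use the two terms in the definition of $\ell$. There are at most $3^N$ templates, and $3^Ne^{-2N}<1/25$ for $N\ge4$. □

For $B\subseteq U$, call a claim $w\in U$ **blind to $B$** if $P_w$ is disjoint from the conflict set of some $d$-element subset of $B$. The windows are long enough to make blindness rare even after a union bound over the claims.

**Lemma 2.** *Fix assertions for which the conclusion of Lemma 1 holds. With probability at least $1-1/19$ over the windows, every $B\subseteq U$ with $|B|\le K$ has at most $|B|$ claims blind to it.*

**Proof.** No claim is blind to the empty set. Fix $B$ with $|B|=s$, where $1\le s\le K$. It has at most $K^d$ subsets of size $d$, and each has a conflict set of size at least $\beta N$. So a given claim is blind to $B$ with probability at most
$$K^d(1-\beta)^h\le K^de^{-\beta h}\le\frac1{20Q^2}.$$
These events are independent for different claims, including those in $B$, because the assertions are fixed and the windows are independent.

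There are at most $Q^s$ choices of $B$ and at most $Q^s$ choices of $s$ blind claims. Hence the probability that some $B$ of size $s$ has $s$ or more blind claims is at most $20^{-s}$. The sum over $s\ge1$ is $1/19$. □

The third lemma finds, in each small set of claims, one claim all of whose keys accept few members of the set.

**Lemma 3.** *Suppose that the conclusion of Lemma 2 holds. Every nonempty $W\subseteq U$ with $|W|\le K$ contains a claim $w$ such that each key owned by $w$ accepts fewer than $16d$ claims of $W$.*

**Proof.** Suppose not. For each $w\in W$, choose a key owned by $w$ and a set $A_w\subseteq W$ of exactly $16d$ claims that this key accepts.

Form $B\subseteq W$ by keeping each claim independently with probability $1/4$. Then $|A_w\cap B|$ has mean $4d$ and variance $3d$. By Chebyshev's inequality,
$$\Pr\{|A_w\cap B|<d\}\le\frac{3d}{(3d)^2}\le\frac13.$$
If $|A_w\cap B|\ge d$, then $w$ is blind to $B$ by (∗). So the expected number of claims blind to $B$ is at least $2|W|/3$.

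By Lemma 2, the same expectation is at most $\mathbb E|B|=|W|/4$. This is a contradiction. □

**Theorem 1.** *Algorithm 1 runs in time $2^{O(N/d+d\log K)}$ and has the following properties.*

*(a) If $\varphi$ is satisfiable, then with probability at least $0.9$ there are $k$ keys, with one owner in each class, each of which accepts all $k$ owners. These keys realize $\binom kr$ sets of size $r$, for every $2\le r\le k$.*

*(b) If $\varphi$ is far from satisfiable, then with probability at least $0.9$ every set $S$ of at most $K$ keys satisfies*
$$R_r(S)\le(16d)^{r-1}|S|\qquad\text{for all }r\ge2. \tag{3}$$

**Proof.** There are $Q$ claims and at most $Q2^h$ keys, which gives the running time. Factors polynomial in $N$ are absorbed because $N/d+d\ge2\sqrt N$.

(a) Fix a satisfying assignment $z$. A claim asserts only values of $z$ with probability $7^{-\ell}$. Each class has $20k\,7^\ell$ claims. So the probability that some class has no such claim is at most $ke^{-20k}<0.1$. Choose one such claim $w_i$ in each class, and take the keys $(w_i,z|_{P_{w_i}})$.

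(b) The conclusions of Lemmas 1 and 2 both hold with probability at least $1-1/25-1/19>0.9$. Assume that they do.

Let $W$ be the set of owners of the keys in $S$, so $|W|\le K$. Repeatedly remove the claim given by Lemma 3 from what remains of $W$. This orders $W$ as $w_1,w_2,\dots$ so that each key owned by $w_i$ accepts fewer than $16d$ of the claims $w_i,w_{i+1},\dots$.

Let $F$ be a realized set of size $r$. Then $F\subseteq W$. Let $w_i$ be its first member, and charge $F$ to a key of $S$ that is owned by $w_i$ and accepts all of $F$. The other $r-1$ members of $F$ come after $w_i$ and are accepted by that key. So each key is charged at most $(16d)^{r-1}$ times. □

## 6. Hardness of κ-GJIM

We now build a social network whose objective follows $R_\kappa$. It needs buyers who respond to the presence of a suitable key, but hardly at all to the number of such keys.

### 6.1. A gate in the weighted cascade

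In the weighted cascade, a node with many in-neighbors responds almost linearly to the number of active ones. We remove this dependence by passing the influence through many layers. The process is close to a critical branching process, and it brings all nonzero inputs to the same order of magnitude.

**Definition 5.** Let $\Delta\ge2$ and $\Gamma=2\Delta^3$. A **gate** has $\Delta$ input nodes with no incoming arcs, and layers $0,1,\dots,\Delta$ of $\Gamma$ nodes each. Every input has an arc to every node of layer 0. For $j<\Delta$, every node of layer $j$ has an arc to every node of layer $j+1$. One node of layer $\Delta$ is the *output*.

**Lemma 4.** *Give a gate the weighted cascade probabilities, and suppose that no node in its layers is a seed. If no input is a seed, the output is inactive. If at least one input is a seed, the output is active with probability between $1/(4\Delta)$ and $4/\Delta$.*

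**Proof.** The first statement is clear. Let $X_j$ be the fraction of active nodes in layer $j$, and let $\mu_j=\mathbb EX_j$. By symmetry, the output is active with probability $\mu_\Delta$.

Given $X_j=x$, the nodes of layer $j+1$ are active independently, each with probability $g(x)=1-(1-1/\Gamma)^{\Gamma x}$. Here $\Gamma x$ is an integer between 0 and $\Gamma$. The Bonferroni inequalities give
$$x-\frac{x^2}2\le g(x)\le x \tag{4}$$
and
$$g(x)\le x-\frac{\binom{\Gamma x}2}{\Gamma^2}+\frac{\binom{\Gamma x}3}{\Gamma^3}\le x-\frac23\cdot\frac{\binom{\Gamma x}2}{\Gamma^2}\le x-\frac{x^2}3+\frac1{3\Gamma}. \tag{5}$$

For the lower bound, monotonicity lets us assume that exactly one input is a seed. Then $\mu_0=1/\Delta$ and $\mathbb EX_0^2\le1/\Delta^2+1/\Gamma$. The conditional variance of $X_{j+1}$ is at most $1/\Gamma$, so (4) gives $\mathbb EX_{j+1}^2\le\mathbb EX_j^2+1/\Gamma$. Thus, for all $j<\Delta$,
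$$\mathbb EX_j^2\le\frac1{\Delta^2}+\frac\Delta\Gamma=\frac3{2\Delta^2}.$$
Using (4) again, we obtain
$$\mu_\Delta\ge\frac1\Delta-\Delta\cdot\frac3{4\Delta^2}=\frac1{4\Delta}.$$

For the upper bound, take any set of seeded inputs and suppose that $\mu_\Delta>4/\Delta$. By (4) the sequence $\mu_j$ is nonincreasing, so all its terms exceed $4/\Delta$. Hence $1/(3\Gamma)\le\mu_j^2/12$. By (5) and Jensen's inequality, $\mu_{j+1}\le\mu_j-\mu_j^2/4$. This implies $1/\mu_{j+1}\ge1/\mu_j+1/4$. Therefore $1/\mu_\Delta\ge\Delta/4$, which is a contradiction. □

### 6.2. The social network

Fix $\kappa\ge2$ and $t\ge2$. Given a key system from Algorithm 1, put $\Delta=\max\{2^h,t\}$ and create one node for each key.

For each κ-element set $F\subseteq U$, create $\Delta^\kappa$ **units**. Each unit has one gate for every $w\in F$. The inputs of this gate are the keys owned by $w$ that accept all of $F$, together with enough new dummy nodes to make $\Delta$ inputs. The κ outputs are the **buyers** of the unit. The unit also has one further node, which receives an arc from each of its buyers.

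Key nodes are not counted as part of any unit, and every other node belongs to exactly one unit. All buyers receive the same label, and no other node is labeled. We use the weighted cascade and the faith rule $\gamma^t$. The network is acyclic. Its size and its construction time are $2^{O(N/d+d\log K)}$.

**Lemma 5.** *Let $S$ be any set of nodes, and let $S_0$ be the set of keys in $S$. Then*
$$\kappa4^{-\kappa}R_\kappa(S_0)\ \le\ \sigma_\kappa(S)\ \le\ \kappa4^\kappa R_\kappa(S_0)+\kappa|S|. \tag{6}$$

**Proof.** Two buyers in the same unit are two hops apart. A path between buyers of different units passes through a key, and every buyer is more than $\Delta\ge t$ hops from every key. So the faith graph is a disjoint union of κ-cliques, one for each unit. A unit contributes κ joiners if all its buyers are active, and none otherwise.

Consider a unit for $F$ that contains no seed. If $S_0$ does not realize $F$, then one of its gates has no seeded input, and the unit contributes nothing. If $S_0$ realizes $F$, then every gate has a seeded input. The gates use disjoint sets of arcs, so they are independent. By Lemma 4, the expected contribution of the unit lies between $\kappa(4\Delta)^{-\kappa}$ and $\kappa(4/\Delta)^\kappa$.

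There are $\Delta^\kappa$ units for each $F$. This gives the lower bound for the seed set $S_0$, and hence for $S$ by monotonicity. For the upper bound, at most $|S|$ units contain a seed, and each of them contributes at most κ. □

**Theorem 2.** *Assume rSH. Fix $\kappa\ge2$, $t\ge2$, $0<\epsilon<1$ and an ε-admissible function $b$. No randomized algorithm for κ-GJIM attains level $b$ in time $n^{O(b^{1-\epsilon})}$. In particular, no such algorithm has ratio $\Omega((b/k)^{\kappa-1})$ with $k$ seeds. This holds even for acyclic networks with the weighted cascade, one item and the faith rule $\gamma^t$.*

**Proof.** Suppose that such an algorithm exists. Given a 3-CNF formula with $m$ clauses, apply Fact 1 to obtain $\varphi$ with $N=O(m\log^{c_0}m)$ variables. We may assume that $N$ exceeds any fixed constant, since otherwise we can try all assignments.

Put $A=2+1/\epsilon$, and let $k$ be the least integer with $b(k)\ge N^{1/A}$. By admissibility, $b=b(k)$ satisfies
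$$N^{1/A}\le b<2N^{1/A},\qquad \log k\le b^{1/\epsilon}.$$
Choose
$$d=\lceil b^{1-\epsilon/2}\rceil,\qquad K=k^\kappa. \tag{7}$$
Then $d^2\log K\le\kappa b^{2+1/\epsilon}=O(N)$, so $d\log K=O(N/d)$. Hence finding $k$, running Algorithm 1 and building the network take time $2^{O(N/d)}$. In particular, $n=2^{O(N/d)}$.

Run the supposed algorithm with budget $k$. Let $S$ be its output, and let $S_0$ be the set of keys in $S$. Accept if and only if
$$|S|\le K\qquad\text{and}\qquad R_\kappa(S_0)>(16d)^{\kappa-1}|S|. \tag{8}$$
This test takes time polynomial in $n$.

If $\varphi$ is far from satisfiable, Theorem 1(b) shows that we accept with probability at most $0.1$.

If $\varphi$ is satisfiable, Theorem 1(a) and Lemma 5 show that, with probability at least $0.9$,
$$\mathrm{OPT}_k\ge\kappa4^{-\kappa}\binom k\kappa=\Omega(k^\kappa).$$
In that event, with probability at least $2/3$ the output has $1\le|S|\le K$ and satisfies (1). Then $\sigma_\kappa(S)=\Omega(b^{\kappa-1}|S|)$. Since $b$ is large, the upper bound in (6) gives $R_\kappa(S_0)=\Omega(b^{\kappa-1}|S|)$. Since $d=o(b)$, condition (8) holds. So we accept with probability at least $0.6$.

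A constant number of repetitions now decides satisfiability with bounded error. The total time is
$$2^{O(b^{1-\epsilon}N/d)}=2^{O(Nb^{-\epsilon/2})}=2^{O(N^{1-\epsilon/(2A)})}\le2^{O(m^{1-\epsilon/(4A)})}.$$
This contradicts rSH. □

**Corollary 1.** *Assume rSH, and fix $\kappa\ge2$ and $0<\epsilon<1$. Then κ-GJIM has no polynomial-time algorithm with ratio $(\log k)^\epsilon/k^{\kappa-1}$. It also has no $n^{O(k^{1-\epsilon})}$-time algorithm with a positive constant ratio.*

**Proof.** For the first statement, apply Theorem 2 with $\epsilon/(\kappa-1)$ in place of $\epsilon$ and with $b=\lceil(\log k)^{\epsilon/(\kappa-1)}\rceil$. For the second, take $b=k$. □

Theorem 2 also holds for the centralized grouping of [15], in which the faith graph is complete, if the number of items is unrestricted. Giving each unit its own label leaves the objective unchanged.

## 7. Algorithm

The following algorithm is the tuple greedy method of [7,2], with tuples of size $b$ and a total of at most $s$ seeds. Let
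$$\theta=\binom b\kappa\Big/\binom k\kappa\ \ge\ \Big(\frac b{ek}\Big)^\kappa.$$

> **Algorithm 2: Tuple greedy.**
>
> 1. Set $S\leftarrow\emptyset$.
> 2. Repeat $\lfloor s/b\rfloor$ times:
>    - For every $B\subseteq V$ with $|B|=b$, estimate $\sigma_\kappa(S\cup B)$ within additive error $\theta/4$ by simulation.
>    - Add to $S$ a set $B$ with the largest estimate.
> 3. Return $S$.

**Lemma 6.** *Let $\kappa\le b\le k$. For every $S\subseteq V$ there is a set $B$ of $b$ nodes with*
$$\sigma_\kappa(S\cup B)-\sigma_\kappa(S)\ge\theta\,(\mathrm{OPT}_k-\sigma_\kappa(S)).$$

**Proof.** Let $T$ be an optimal set of $k$ seeds, and let $B$ be a uniform $b$-element subset of $T$. Fix the live arcs.

Suppose that $v$ is a joiner under $T$. Then $v$ lies in a potential group of exactly κ active nodes, obtained by growing a connected set from $v$. Some set of at most κ seeds of $T$ activates this group, and $B$ contains that set with probability at least θ. Also, every joiner under $S$ remains a joiner under $S\cup B$.

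Sum over the nodes that are joiners under $T$ but not under $S$, and average over the live arcs. This proves the inequality in expectation over $B$, so it holds for some $B$. □

**Theorem 3.** *Fix $\kappa\ge2$, and let $\kappa\le b\le k\le s\le n$. Algorithm 2 runs in time $n^{b+O(1)}$. With probability at least $2/3$, it returns at most $s$ seeds with*
$$\sigma_\kappa(S)=\Omega\Big(\min\Big\{1,\ \frac sk\Big(\frac bk\Big)^{\kappa-1}\Big\}\Big)\cdot\mathrm{OPT}_k.$$

**Proof.** There are at most $n^{b+1}$ estimates, and $\theta\ge n^{-\kappa}$. By Hoeffding's inequality, $O(n^2\theta^{-2}b\log n)$ fresh simulations for each estimate make all of them accurate with probability at least $2/3$. This gives the running time.

Assume that all estimates are accurate. Each step then loses at most $\theta/2$ against the best choice of $B$. By Lemma 6, a step from $S$ to $S'$ satisfies
$$\mathrm{OPT}_k-\tfrac12-\sigma_\kappa(S')\le(1-\theta)\big(\mathrm{OPT}_k-\tfrac12-\sigma_\kappa(S)\big).$$
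After $j=\lfloor s/b\rfloor\ge s/(2b)$ steps, we therefore have
$$\sigma_\kappa(S)\ge\big(1-(1-\theta)^j\big)\big(\mathrm{OPT}_k-\tfrac12\big).$$

If $\mathrm{OPT}_k=0$, there is nothing to prove. Otherwise a potential group of size κ exists and can be seeded directly, so $\mathrm{OPT}_k\ge\kappa\ge2$. The claim follows from $1-(1-\theta)^j\ge(1-1/e)\min\{1,j\theta\}$. □

With $s=k$, this is the ratio in Theorem 2. With $b=\kappa$, it is a polynomial-time ratio of $\Omega(k^{-(\kappa-1)})$.

The theorems also give the price of reaching a constant fraction of $\mathrm{OPT}_k$ by using extra seeds. In polynomial time, $O(k^\kappa)$ seeds suffice. Under rSH, $k^\kappa/(\log k)^\epsilon$ seeds do not.

## 8. Applications

Theorem 1 does not mention diffusion, and it applies directly to the two problems studied in [9].

### 8.1. Constraint satisfaction

An $r$-CSP has $k$ variables over finite alphabets. Each constraint involves $r$ distinct variables and is given by a table. The value of an instance is the largest fraction of its constraints that one assignment satisfies. In this subsection $n$ denotes the input size.

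For $r\le b\le k$, choose $\lfloor k/b\rfloor$ disjoint random blocks of $b$ variables and solve each block exhaustively. A constraint lies inside a block with probability $\lfloor k/b\rfloor\binom br/\binom kr$. So this gives expected ratio $\Omega((b/k)^{r-1})$ in time $n^{b+O(1)}$.

**Theorem 4.** *Assume rSH. Fix $r\ge2$, constants $c,\epsilon\in(0,1)$, and an ε-admissible function $b$. No bounded-error algorithm running in time $n^{O(b^{1-\epsilon})}$ distinguishes satisfiable $r$-CSPs on $k$ variables from those of value at most $c(b/k)^{r-1}$.*

**Proof.** Choose $k$, $d$ and $K$ as in the proof of Theorem 2, with $r$ in place of κ, and run Algorithm 1. The alphabet of variable $i$ consists of the keys with an owner in $U_i$. For every $r$ variables, impose the constraint that their keys realize the set of their owners. The instance has size $2^{O(N/d)}$.

In case (a) of Theorem 1, the instance is satisfiable. In case (b), different satisfied constraints give different realized sets. So the value is at most
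$$\frac{k(16d)^{r-1}}{\binom kr}\le r^r\Big(\frac{16d}k\Big)^{r-1}\le c\Big(\frac bk\Big)^{r-1}$$
for large $N$. The running time calculation in Theorem 2 completes the proof. □

### 8.2. Directed Steiner Network

An instance is a directed graph with nonnegative arc costs and $q$ ordered demand pairs. The goal is to find a cheapest subgraph that contains a directed path for every pair. For every fixed $\epsilon>0$, there is a polynomial-time $O(q^{1/2+\epsilon})$-approximation [6].

**Theorem 5.** *Assume rSH. For every fixed $0<\epsilon<1$, Directed Steiner Network has no randomized polynomial-time $O(\sqrt q/(\log q)^\epsilon)$-approximation.*

**Proof.** Take $b=\lceil(\log k)^\epsilon\rceil$. Choose $k$, $d$ and $K=k^2$ as in the proof of Theorem 2, and run Algorithm 1. We use the layered reduction of Dodis and Khanna [10].

Create sources $s_1,\dots,s_k$, sinks $z_1,\dots,z_k$, and two nodes $x^-$ and $x^+$ for each key $x$. If the owner of $x$ is in $U_i$, add arcs $s_i\to x^-$ and $x^+\to z_i$ of cost 1. Add an arc $x^-\to y^+$ of cost 0 whenever the owners of $x$ and $y$ are in different classes and both keys accept both owners. The demands are the pairs $(s_i,z_j)$ with $i<j$, so $q=\binom k2$.

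In case (a) of Theorem 1, there is a solution of cost at most $2k$.

In case (b), consider a solution of cost $C\le K$. Let $S$ be the set of keys incident with its arcs of cost 1, so $|S|\le C$. Each demand gives a different pair of claims realized by $S$. By (3), $q\le16d\,C$. Since also $K\ge q/(16d)$, every solution costs at least $q/(16d)$.

In case (a), an $O(\sqrt q/(\log q)^\epsilon)$-approximation would return a solution of cost $O(k^2/b)$. This is less than $q/(16d)$ for large $N$, because $d=o(b)$. So it would distinguish the two cases in time $2^{O(N/d)}$, contradicting rSH as in Theorem 2. □

## 9. Conclusions

Under rSH and for fixed κ, we have determined the time needed to approximate κ-GJIM. For every admissible $b$, ratio $\Omega((b/k)^{\kappa-1})$ is possible in time $n^{b+O(1)}$ and impossible in time $n^{O(b^{1-\epsilon})}$. Each additional required group member thus costs about a factor $k$ in the polynomial-time guarantee. The same construction gives nearly tight worst-case bounds for constraint satisfaction and Directed Steiner Network.

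The results have three limits. First, they leave a factor $(\log k)^\epsilon$ between the polynomial-time upper and lower bounds. Second, the hard networks are much larger than the budget, so the best ratio as a power of $n$ remains undetermined. Third, the reduction chooses the labels, so the lower bound does not cover the uniformly random labels used in the experiments of [15].
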